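# The Free Energy Bought by One Bit in Variational Neural Annealing of the Sherrington–Kirkpatrick Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational neural annealing replaces the equilibrium state of a spin glass by a trained network. On fully connected problems, its recurrent networks have nearly linearly many weights, while the instance has quadratically many couplings. Here we determine how much free energy a limited amount of storage can buy. Consider the Gaussian Sherrington–Kirkpatrick model with $N$ spins, at fixed temperature $T$ and transverse field $\Gamma$, not both zero. With high probability, any ansatz that sees the couplings only through $B$ stored bits improves on the best product state by $O(1+B/N)$. This order is attained for $N\log N\lesssim B\le N^2$. For classical annealing at $T>2$ and quantum annealing at $\Gamma>2$, we find the exact constant in the range $N\ll B\ll N^2$. In particular, a dilated recurrent network of fixed width and precision gains at most $O(\log N)$ in total over mean-field theory, whereas the exact state gains an amount of order $N$.

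## I. Introduction

A standard test for annealing methods is the Sherrington–Kirkpatrick (SK) Hamiltonian [1],

$$
H(\sigma)=-\tfrac12\,\sigma^\top J\sigma,\qquad \sigma\in\{-1,+1\}^N .
$$

The matrix $J$ is symmetric with zero diagonal, and its entries $J_{ij}$, $i<j$, are independent centered Gaussians of variance $1/N$.

Building on variational autoregressive networks [2], Hibat-Allah, Inack, Wiersema, Melko and Carrasquilla [3] search for the ground state of $H$ by training a recurrent neural network (RNN) while thermal or quantum fluctuations are switched off. The method is meant to keep the network near equilibrium along the way. For the SK model they use a dilated RNN of width $d_h$ with site-dependent weights. This network never reads $J$, so all that it knows about the $N(N-1)/2$ couplings is held in $O(d_h^2N\log N)$ weights. How far below mean-field theory can such a model go, and what does each further bit contribute?

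Several limitations of variational states are known. Entanglement and mutual information constrain the size of neural quantum states [4,5], and counting arguments exclude small families for random fermionic Hamiltonians [6]. The closest work is by Al-Ghattas, Gamarnik and Kiani [7], following Ref. [8]. For the ground state of the quantum $p$-spin model with random Pauli interactions, they show that families of metric entropy $o(N^2)$ have no leading-order advantage over product states. They also show that quadratically many gates give an advantage when $p$ is large. These results locate a threshold but do not determine the advantage below it.

For classical spins, the mean-field error is controlled by norms of the coupling matrix [9–11]. Augeri's bound [11], applied to the conditional mean of $J$ given $B$ stored bits, limits the expected advantage to $O(\sqrt B)$.

In this paper, we show that the optimal advantage is of order $B/N$ for $N\log N\lesssim B\le N^2$, at every fixed $(T,\Gamma)\ne(0,0)$. We also compute the constant for purely classical or purely quantum annealing above the mean-field transition, when $N\ll B\ll N^2$. The upper bound starts from Eldan's measure decomposition [10], in the Gaussian-channel form of Ref. [12]. The new ingredient is a small-ball estimate for the mean-field equations. It shows that a model can profit from a strongly fluctuating mode only by carrying information about a positive fraction of the $N$ rows of $J$.

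## II. Variational annealing with finite storage

The protocols of Ref. [3] minimize

$$
F(\Psi)=\langle \hat H\rangle_\Psi-\Gamma\sum_i\langle\hat\sigma_i^x\rangle_\Psi-T\,S(|\Psi|^2),
$$

where $S$ is the Shannon entropy in nats and $T,\Gamma\ge0$. Variational classical annealing (VCA) has $\Gamma=0$, variational quantum annealing (VQA) has $T=0$, and regularized VQA has both terms. We assume throughout that

$$
\tau=T+\Gamma>0 .
$$

Positive constants $c,C$ depend only on $T$ and $\Gamma$, and $N$ is sufficiently large.

Replacing $\Psi$ by $|\Psi|$ cannot increase $F$, so we take $\Psi=\sqrt p$ and write

$$
F(p)=-\tfrac12\mathbb E_p[\sigma^\top J\sigma]-R(p),\qquad R=TS+\Gamma X,\qquad X(p)=\sum_{i,\sigma}\sqrt{p(\sigma)p(\sigma^{i})}.
$$

Here $\sigma^i$ is $\sigma$ with spin $i$ flipped. The product state with magnetizations $m\in[-1,1]^N$ has

$$
F(m)=-\tfrac12m^\top Jm-\sum_i r(m_i),\qquad r(u)=Ts(u)+\Gamma\sqrt{1-u^2},
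$$

where $s(u)$ is the entropy of a spin with mean $u$. The mean-field value is $F_{\rm MF}=\min_mF(m)$.

A *$B$-bit ansatz* is a set $\mathcal A$ of at most $2^B$ states, fixed before $J$ is drawn. Its *gain*, and the best expected gain, are

$$
G(\mathcal A)=F_{\rm MF}-\min_{p\in\mathcal A}F(p),\qquad \Delta_N(B)=\sup_{\mathcal A}\mathbb E\,G(\mathcal A).
$$

A network with $P$ weights of $b$ bits each is a $bP$-bit ansatz. The minimum allows arbitrary training, so upper bounds on $G$ hold for every optimizer and schedule. An architecture that has $J$ wired into it, as in Ref. [13], must count those entries as storage.

## III. Results

### A. A linear law along the annealing path

Our first result fixes the order of the gain.

**Theorem 1.** *Fix $T,\Gamma\ge0$ with $T+\Gamma>0$.*

*(a) Every $B$-bit ansatz satisfies $G\le C(1+B/N)$ with probability at least $1-e^{-cN}$.*

*(b) If $CN\ln N\le B\le N^2$, some $B$-bit ansatz satisfies $G\ge cB/N$ with probability at least $1-e^{-cN}$.*

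The theorem concerns the total free energy, not the free energy per spin. It makes no assumption about replica symmetry and holds inside the glass phase. Part (a) is proved in Appendix A. Part (b), proved in Appendix B, uses a shallow autoregressive model that stores a mean-field solution and the signs of one block of $J$.

### B. The exact rate in the paramagnet

For $\tau>2$, the uniform state is the best product state with high probability (Methods Sec. V C). In this regime we can identify the constant. Define

$$
\gamma(\theta)=\begin{cases}-\dfrac\theta2-\dfrac T2\ln\Big(1-\dfrac\theta T\Big)&\text{for VCA},\\[2mm] \Gamma-\dfrac\theta2-\sqrt{\Gamma(\Gamma-\theta)}&\text{for VQA},\end{cases}
\qquad
I(\theta)=\begin{cases}\theta^2/4,&\theta\le1,\\[1mm] \frac14-\frac12\ln(2-\theta),&1\le\theta<2.\end{cases}
$$

**Theorem 2.** *Consider VCA at fixed $T>2$, or VQA at fixed $\Gamma>2$. If $B/N\to\infty$ and $B/N^2\to0$, then*

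$$
\Delta_N(B)=(\kappa+o(1))\,\frac{B\ln2}{N},\qquad \kappa=\max_{1\le\theta<2}\frac{\gamma(\theta)}{I(\theta)} .
$$

The formula has a direct interpretation. A unit vector $v$ with $v^\top Jv\approx\theta$ takes $NI(\theta)$ nats to specify, and $I$ is the rate function associated with rank-one spherical integrals [14,15]. Enhancing the fluctuations of the spins along $v$ lowers $F$ by $\gamma(\theta)$. Appendix C shows that no other use of storage does better. Appendix D attains the bound with a mixture of product states driven by Gaussian latent variables.

The maximizing $\theta$ lies strictly between $1$ and $2$, so the optimal construction stores vectors that fall short of the spectral edge. For example, $\kappa\approx0.486$ for VCA at $T=3$, and $\kappa\approx0.216$ for VQA at $\Gamma=3$. For VCA, $\kappa/T\to1$ as $T\downarrow2$. In that limit, $N$ stored bits improve the variational bound on $\log_2Z$ by one bit.

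### C. Recurrent networks

We now apply Theorem 1(a) to the architectures of Ref. [3] with $b$-bit weights. With high probability,

$$
G=O(b\,d_h^2)\quad\text{(tensorized RNN)},\qquad G=O(b\,d_h^2\log N)\quad\text{(dilated RNN)}.
$$

By Theorem 1(b) with $B=N^2$, the unrestricted minimum of $F$ lies at least $cN$ below $F_{\rm MF}$. Whenever $B=o(N^2)$, every member of the ansatz therefore misses this minimum by at least $cN/2$.

For VCA, this means that the relative entropy from the model to the Boltzmann distribution is extensive at every fixed $T>0$. For VQA, the residual energy is extensive at every fixed $\Gamma>0$. When $\|J\|\le3$, the spectrum of the quantum Hamiltonian has width at most $(3+2\Gamma)N$, so the infidelity with the ground state is bounded below by a constant. The expressivity assumption (A7) of the variational adiabatic theorem in Ref. [3] thus fails for these families once its tolerance $\epsilon$ is a small enough constant. So does the adiabaticity that the theorem guarantees.

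The networks contain the product states, obtained by setting the output weights to zero. Biases with $O(\log N)$ bits reach $F_{\rm MF}+O(1)$, by the rounding used in Appendix B. At fixed width and this precision, the optimal RNN free energy is thus $F_{\rm MF}+O(\log^2N)$. It inherits the mean-field transition at $T+\Gamma=2$. For $\Gamma=0$ this transition is spurious [16], because the exact free energy per spin is $-T\ln2-1/(4T)$ for all $T>1$ [17].

## IV. Conclusions and outlook

We have shown that the free energy of the SK model below its mean-field value has a linear price in storage. For $N\log N\lesssim B\le N^2$, each unit costs of order $N$ bits, under thermal or quantum fluctuations. In the classical and quantum paramagnets, for $N\ll B\ll N^2$, the price is given by a one-dimensional maximization.

These results do not contradict the benchmarks of Ref. [3]. At $N=100$ and $d_h=40$, the dilated RNN has more than $10^6$ weights for $4950$ couplings. Our bound says that remaining near equilibrium as $N$ grows requires $b\,d_h^2$ to be at least of order $N/\log N$. It does not limit the quality of the final solution, since the ground state at $T=\Gamma=0$ is itself a product state.

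We have not treated training dynamics or weights of unlimited precision. The ansatz that attains Theorem 2 is a random code, and we do not know how to search it efficiently. The exact constant below the mean-field transition, and the exact tradeoff when $B$ is proportional to $N^2$, remain open.

## V. Methods

### A. Autoregressive form of the cost

The chain rule for entropy, and summation over one spin in $X$, give

$$
S(p)=\sum_i\mathbb E\,s\big(\mathbb E[\sigma_i|\sigma_{<i}]\big),\qquad X(p)=\sum_i\mathbb E\sqrt{1-\mathbb E[\sigma_i|\sigma_{\ne i}]^2}.\tag{1}
$$

By Jensen's inequality, conditioning only on $\sigma_{<i}$ in the second formula can only increase it. Differentiation shows that

$$
r''\le-\tau,\qquad |r'(u)|\ge\tau\,\mathrm{artanh}|u| .\tag{2}
$$

Hence every $p$ with mean $m$ satisfies

$$
R(p)\le\sum_ir(m_i)-\frac\tau2\sum_i\mathbb E\big(\mathbb E[\sigma_i|\sigma_{<i}]-m_i\big)^2 .\tag{3}
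$$

We also use a simple count. If $\|A\|\le3$ and $m\in[-1,1]^N$, then $|Am|^2\le9N$, so

$$
|(Am)_i|\le5\quad\text{for at least }N/2\text{ sites }i.\tag{4}
$$

### B. Probabilistic tools

We write $D$ for relative entropy and $\rho$ for the semicircle law on $[-2,2]$. The following facts are standard.

- **(F1)** Fix $\epsilon>0$. Outside an event of probability exponentially small in $N$, we have $\|J\|\le2+\epsilon$, and the spectral distribution of $J$ is within $\epsilon$ of $\rho$ in Kolmogorov distance. Adding independent diagonal entries $d_i\sim\mathcal N(0,2/N)$ gives a matrix $\tilde J$ from the Gaussian orthogonal ensemble (GOE), which is rotation invariant and has top eigenvalue tending to $2$ [18].
- **(F2)** If $\nu$ has a log-concave density with respect to $\mathcal N(0,\mathbb 1/N)$, its covariance is at most $\mathbb 1/N$ [19]. Each centered linear statistic $\xi$ is log-concave and obeys $\mathbb E\xi^4\le C_4(\mathbb E\xi^2)^2$, with $C_4\ge1$ universal [20].
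- **(F3)** Let $P$ be a product measure, and take subsets of coordinates that cover each coordinate twice. The corresponding marginals satisfy $\sum_iD(\nu_i\|P_i)\le2D(\nu\|P)$ [21].
- **(F4)** $D(\nu\|P)\ge\mathbb E_\nu f-\ln\mathbb E_Pe^f$. If $\nu$ has covariance $Q$, then $D(\nu\|\mathcal N(0,\mathbb 1_n))\ge\frac12(\operatorname{tr}Q-n-\ln\det Q)$.
- **(F5)** Let $\zeta\sim\mathcal N(0,\omega\mathbb 1)$, and let a smooth observation model have Fisher information at most $\mathcal I$ about $\zeta$. The mean posterior covariance is then at least $(\omega^{-1}\mathbb 1+\mathcal I)^{-1}$ [22].

Finally,

$$
\int\frac{d\rho(x)}{2-x}=1,\qquad\int\ln(y+y^{-1}-x)\,d\rho(x)=\ln y+\frac1{2y^2}\quad(y\ge1).\tag{5}
$$

### C. The mean-field transition

By Eq. (2), $F(m)\ge-Nr(0)+\frac12(\tau-\|J\|)|m|^2$. Therefore $F_{\rm MF}=-Nr(0)$ whenever $\|J\|<\tau$.

For $\tau<2$, normalize the top eigenvector of $\tilde J$ to length $\sqrt N$ and clip its entries at a large constant. The eigenvector is uniform on the sphere, so the resulting bounded vector $u$ has $u^\top Ju\ge(1+\tau/2)N$ with high probability. Taking $m$ to be a small constant multiple of $u$ gives $F_{\rm MF}\le-Nr(0)-cN$.

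## Appendix A: Proof of Theorem 1(a)

In this section, we bound the probability that one fixed state beats mean-field theory.

**Proposition.** *For every $p$ chosen independently of $J$, and every $x>0$,*

$$
\mathbb P\big(\|J\|\le3,\ F_{\rm MF}-F(p)\ge x\big)\le2e^{-cNx}.
$$

Theorem 1(a) follows from (F1) and a union bound over $2^B$ states, with $x=(B+N)/(cN)$.

**Proof.** Let $K\ge2$ be a constant. It is chosen in Step 4 and depends only on $T$ and $\Gamma$.

**Step 1 (measuring the large modes).** Let $\Sigma$ be the covariance of $p$. Denote its eigenvalues above $K$ by $\chi_1,\dots,\chi_k$, and collect the orthonormal eigenvectors $v_\alpha$ as the columns of $V$. Put

$$
\Lambda=\sum_\alpha\ln(1+\chi_\alpha)\ge k .
$$

Observe $y=V^\top\sigma+z$, where $z$ is standard Gaussian. Let $p_y$ be the posterior law of $\sigma$ and $m_y$ its mean. Set $\bar\Sigma=\mathbb E_y\operatorname{Cov}(p_y)$ and $M=\mathbb E_y[m_ym_y^\top]$. None of these objects depends on $J$.

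The posterior mean is at least as accurate as the best linear estimator, so

$$
\bar\Sigma\preceq\Sigma-\sum_\alpha\frac{\chi_\alpha^2}{1+\chi_\alpha}v_\alpha v_\alpha^\top\preceq K\mathbb 1,\qquad M\succeq\Sigma-\bar\Sigma\succeq\frac12\sum_\alpha\chi_\alpha v_\alpha v_\alpha^\top .\tag{A1}
$$

The difference $S(p)-\mathbb E_yS(p_y)$ is the mutual information of a Gaussian channel, and is at most $\Lambda/2$. A Gaussian integral gives

$$
\mathbb E_y\sqrt{p_y(\sigma)p_y(\sigma^i)}=\sqrt{p(\sigma)p(\sigma^i)}\;e^{-(VV^\top)_{ii}/2}.
$$

Thus $X(p)-\mathbb E_yX(p_y)\le k/2$. Together, these bounds give

$$
R(p)\le\mathbb E_yR(p_y)+\tau\Lambda/2 .\tag{A2}
$$

**Step 2 (the remaining correlations).** Fix $i$. Let $\delta_i=\mathbb E[\sigma_i|\sigma_{<i},y]-m_{y,i}$, and let $w_j=\bar\Sigma_{ij}\mathbf 1_{j<i}$. By Cauchy–Schwarz and Eq. (A1),

$$
|w|^2=\mathbb E\big[\delta_i\;w\cdot(\sigma-m_y)\big]\le\sqrt{K\,\mathbb E\delta_i^2}\;|w| .
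$$

Hence $\sum_i\mathbb E\delta_i^2\ge Q/K$, where $Q=\sum_{i<j}\bar\Sigma_{ij}^2$. Applying Eq. (3) to $p_y$ and using Eq. (A2), we obtain

$$
F_{\rm MF}-F(p)\le\underbrace{\sum_{i<j}J_{ij}\bar\Sigma_{ij}-\frac{\tau Q}{2K}}_{Y}\;+\;\frac{\tau\Lambda}2-\mathbb E_y\big[F(m_y)-F_{\rm MF}\big].\tag{A3}
$$

The variable $Y$ is Gaussian with variance $Q/N$, and

$$
\mathbb E\,e^{\tau NY/K}=1 .\tag{A4}
$$

**Step 3 (a convex measure of the mean-field defect).** For $t\in[-1,1]$, define

$$
\ell(t,x)=\max_{u\in[-1,1]}\Big[(u-t)x+r(u)-r(t)-\tfrac32(u-t)^2\Big].
$$

This function is nonnegative and convex in $x$. Expand $F(u)$ around $m$ and optimize each coordinate of $u$. For $\|J\|\le3$, this gives

$$
\mathbb E_y\big[F(m_y)-F_{\rm MF}\big]\ge W(J):=\mathbb E_y\sum_i\ell\big(m_{y,i},(Jm_y)_i\big).\tag{A5}
$$

The maximizer in $\ell$ satisfies $x=-r'(u)+3(u-t)$. For $|x|\le6$, Eq. (2) gives $|u|\le\tanh(12/\tau)$. It follows that

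$$
\partial_x^2\ell=\frac1{3-r''(u)}\ge c_0>0\qquad\text{for }|x|\le6,
$$

uniformly in $t$.

Now let $x$ be a log-concave random variable with mean $\bar x\in[-5,5]$ and variance at most $1$. Write $\xi=x-\bar x$. Subtracting the tangent of $\ell$ at $\bar x$ shows that $\mathbb E\ell(t,x)\ge\frac{c_0}2\mathbb E\min(\xi^2,1)$. For $L=2C_4$, we have $\min(\xi^2,1)\ge\xi^2/L-\xi^4/L^2$. The moment bound in (F2) then yields

$$
\mathbb E\,\ell(t,x)\ge c_1\operatorname{Var}(x),\qquad c_1=c_0/(8C_4).\tag{A6}
$$

**Step 4 (the small-ball estimate).** Set $a=1/(8\tau)$ and $q=4ac_1$. These constants do not depend on $K$. Choose $K$ so that

$$
(1+q\chi/2)^2\ge(1+q)^4(1+\chi)\qquad\text{for all }\chi\ge K.\tag{A7}
$$

We claim that

$$
\mathcal Z:=\mathbb E\big[\mathbf 1_{\|J\|\le3}\,e^{-aNW(J)}\big]\le e^{-aN\tau\Lambda/2}.\tag{A8}
$$

This is immediate if $k=0$, so assume $k\ge1$. Let $\nu$ have density $\mathcal Z^{-1}\mathbf 1_{\|J\|\le3}e^{-aNW}$ with respect to the law $\mathbb P$ of the couplings. Then

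$$
-\ln\mathcal Z=D(\nu\|\mathbb P)+aN\,\mathbb E_\nu W .
$$

The density is log-concave. By (F2), each $(Jm_y)_i$ is log-concave under $\nu$, with variance at most $1$.

Call the pair $(i,y)$ good if $|\mathbb E_\nu(Jm_y)_i|\le5$. Since $\|\mathbb E_\nu J\|\le3$, Eq. (4) shows that at least half the sites are good for each $y$. The matrices $M_i=\mathbb E_y[\mathbf 1_{(i,y)\text{ good}}\,m_ym_y^\top]$ therefore satisfy

$$
0\preceq M_i\preceq M,\qquad\sum_iM_i\succeq\tfrac N2M .\tag{A9}
$$

Let $M_i'$ be $M_i$ with row and column $i$ removed. Let $Q_i$ be the covariance under $\nu$ of $(\sqrt NJ_{ij})_{j\ne i}$. Equation (A6) gives $N\mathbb E_\nu W\ge c_1\sum_i\operatorname{tr}(Q_iM_i')$. Each coupling belongs to two rows, so (F3) and (F4) imply

$$
-\ln\mathcal Z\ge\frac14\sum_i\Big[\operatorname{tr}\big(Q_i(\mathbb 1+qM_i')\big)-(N-1)-\ln\det Q_i\Big]\ge\frac14\sum_i\ln\det(\mathbb 1+qM_i').
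$$

The last step minimizes over $Q_i$. Since $(M_i)_{ii}\le1$, restoring row and column $i$ multiplies the determinant by at most $1+q$. Moreover, Eq. (A9) gives

$$
\begin{aligned}
\sum_i\ln\det(\mathbb 1+qM_i)&=\int_0^q\sum_i\operatorname{tr}\big[M_i(\mathbb 1+tM_i)^{-1}\big]dt\\
&\ge\int_0^q\sum_i\operatorname{tr}\big[M_i(\mathbb 1+tM)^{-1}\big]dt\;\ge\;\frac N2\ln\det(\mathbb 1+qM).
\end{aligned}
$$

Using Eqs. (A1) and (A7), we conclude that

$$
-\ln\mathcal Z\ge\frac N8\sum_\alpha\ln\Big(1+\frac{q\chi_\alpha}2\Big)-\frac N4\ln(1+q)\ge\frac{N\Lambda}{16}.
$$

This is Eq. (A8).

**Step 5 (conclusion).** On $\|J\|\le3$, Eqs. (A3) and (A5) give $F_{\rm MF}-F(p)\le Y+(\tau\Lambda/2-W)$. If the left side is at least $x$, one of these two terms is at least $x/2$. By Eqs. (A4) and (A8) and Markov's inequality, this has probability at most $e^{-\tau Nx/(2K)}+e^{-aNx/2}$. ∎

## Appendix B: Proof of Theorem 1(b)

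Let $n=\lfloor\sqrt B/4\rfloor\le N/4$. We work on the event that $\|J\|\le3$ and

$$
\sum_{i\in A_2,\,j\in A_1}|J_{ij}|\ge\frac{n^2}{2\sqrt N}\quad\text{for all disjoint sets }A_1,A_2\text{ of size }n.\tag{B1}
$$

Since $\mathbb E|J_{ij}|=\sqrt{2/(\pi N)}$, Gaussian concentration bounds the failure probability of Eq. (B1) by $3^Ne^{-0.04n^2}$. The event therefore has probability at least $1-e^{-cN}$.

**Step 1 (the stored data).** A mean-field minimizer $m^*$ satisfies $-r'(m_i^*)=(Jm^*)_i$. By Eqs. (2) and (4), at least $N/2$ sites have $|m_i^*|\le1-\delta$, where $\delta=1-\tanh(5/\tau)$. Choose disjoint sets $A_1,A_2$ of $n$ such sites.

Round each $m_i^*$ toward zero to a multiple $m_i$ of $1/N$. This cannot decrease $r$, and it changes the energy by at most $3$. Thus $F(m)\le F_{\rm MF}+3$.

We store $m$, the two sets, and the signs $\varepsilon_{ij}$ of $J_{ij}$ for $i\in A_2$, $j\in A_1$. This takes $O(N\ln N)+n^2\le B$ bits. The ansatz consists of the following states, one for each admissible choice of these data.

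**Step 2 (the state).** Draw the spins outside $A_2$ independently with means $m_j$. Given these, draw the spins of $A_2$ independently with means

$$
\mu_i=m_i+\eta(\phi_i-\mathbb E\phi_i),\qquad\phi_i=\sin\Big(N^{-1/2}\sum_{j\in A_1}\varepsilon_{ij}(\sigma_j-m_j)\Big),
$$

where $0<\eta\le\delta/4$ is a constant. Then $\mathbb E\sigma=m$, $|\mu_i|\le1-\delta/2$ and $\operatorname{Var}\phi_i\le n/N$.

**Step 3 (the energy).** For $j\in A_1$, the addition formula for the sine gives

$$
\varepsilon_{ij}\operatorname{Cov}(\phi_i,\sigma_j)=(1-m_j^2)\sin(N^{-1/2})\,\mathbb E\cos\vartheta\ge\frac{\delta}{2\sqrt N}.
$$

Here $\vartheta$ is the argument of the sine with $\sigma_j$ set to zero, so that $\mathbb E\vartheta^2\le n/N\le1/4$. Correlations within $A_2$ change the energy by at most $\frac12\|J\|\eta^2\sum_i\operatorname{Var}\phi_i$. With Eq. (B1), we obtain

$$
\mathbb E_pH\le-\tfrac12m^\top Jm-\Big(\frac{\eta\delta}4-\frac32\eta^2\Big)\frac{n^2}N .
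$$

**Step 4 (the entropy and transverse field).** A site $i\in A_2$ contributes $\mathbb E\,r(\mu_i)\ge r(m_i)-C\eta^2n/N$ to $R$. A site outside $A_1\cup A_2$ contributes exactly $r(m_j)$.

A site $j\in A_1$ contributes $s(m_j)$ to $S$. Its contribution to $X$ is $\sqrt{1-m_j^2}$ times the expectation of a product of $n$ overlaps

$$
\tfrac12\sqrt{(1+\mu_i^+)(1+\mu_i^-)}+\tfrac12\sqrt{(1-\mu_i^+)(1-\mu_i^-)},
$$

where $\mu_i^\pm$ is the value of $\mu_i$ at $\sigma_j=\pm1$. Since $|\mu_i^+-\mu_i^-|\le2\eta/\sqrt N$, each overlap is at least $1-C\eta^2/N$.

Summing over sites gives $R(p)\ge\sum_ir(m_i)-C\eta^2n^2/N$, with $C$ independent of $\eta$. For small enough $\eta$, we get $F(p)\le F_{\rm MF}+3-cn^2/N$. The additive constant is absorbed because $n^2/N\to\infty$. ∎

## Appendix C: The upper bound in Theorem 2

We first record a property of $\gamma$. Since $\gamma(0)=\gamma'(0)=0$ and $\gamma''$ is increasing, the ratio $\gamma(\theta)/\theta^2$ is increasing. Hence

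$$
\gamma(\theta)\le\kappa I(\theta)\qquad\text{for all }\theta<2.\tag{C1}
$$

**Step 1 (Gaussian domination).** We use the elementary fact that the Gaussian, or spin-wave, approximation overestimates the gain. Precisely, if $A$ is symmetric with zero diagonal and $\|A\|<\tau$, then

$$
\tfrac12\mathbb E_p[\sigma^\top A\sigma]+R(p)-Nr(0)\le\operatorname{tr}\gamma(A).\tag{C2}
$$

For VCA, the left side is at most $T\ln\mathbb E\,e^{\sigma^\top A\sigma/(2T)}$, with $\sigma$ uniform. The exponent is affine in each spin, and $\cosh h\le e^{h^2/2}$. We may thus replace the spins one at a time by standard Gaussians. This gives the bound $-\frac T2\ln\det(\mathbb 1-A/T)$, which equals $\operatorname{tr}\gamma(A)$ because $\operatorname{tr}A=0$.

For VQA, let $\Omega=(\mathbb 1-A/\Gamma)^{1/2}$ and $O_i=\sum_j\Omega_{ij}\hat\sigma_j^z-\mathrm i\hat\sigma_i^y$. Expanding $\frac\Gamma2\sum_iO_i^\dagger O_i\succeq0$ gives

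$$
\tfrac12\sum_{i,j}A_{ij}\hat\sigma_i^z\hat\sigma_j^z+\Gamma\sum_i\hat\sigma_i^x-\Gamma N\preceq\Gamma\sum_i(1-\Omega_{ii})\hat\sigma_i^x .
$$

We have $\Omega_{ii}\le\sqrt{(\Omega^2)_{ii}}=1$. The right side is therefore at most $\Gamma\operatorname{tr}(\mathbb 1-\Omega)=\operatorname{tr}\gamma(A)$.

**Step 2 (conditioning on the stored bits).** Let $\mathcal E$ be the event that the bounds in (F1) hold with $\epsilon=\epsilon_N$ and that $\max_i|d_i|\le\epsilon_N$. Let $\epsilon_N\to0$ slowly enough that $\mathbb P(\mathcal E^c)\le N^{-4}$ and $B\le\epsilon_NN^2$.

Partition $\mathcal E$ according to which member $p_\lambda$ of the ansatz is optimal, breaking ties in a fixed order. Let $e^{-D_\lambda}$ be the probability of cell $\lambda$. There are at most $2^B$ cells, so

$$
\sum_\lambda e^{-D_\lambda}D_\lambda\le B\ln2+1.\tag{C3}
$$

The cells with $D_\lambda>\epsilon_NN^2$ have exponentially small total probability. Since $|G|\le N(\|J\|+\tau)$, those cells and $\mathcal E^c$ contribute $o(1)$ to $\mathbb EG$.

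Fix one of the remaining cells, and write $D=D_\lambda$. Let $\nu$ be the conditional law of $\tilde J$ on it, so that $D(\nu\|\mathrm{GOE})=D$. The mean $A$ of $\nu$ has zero diagonal, by the symmetry $d\to-d$, and $\|A\|\le2+\epsilon_N$. On the cell, $F_{\rm MF}=-Nr(0)$. By Eq. (C2), the conditional mean of $G$ is at most $\operatorname{tr}\gamma(A)$.

In view of Eq. (C3), it remains to prove, uniformly over these cells, that

$$
\operatorname{tr}\gamma(A)\le(\kappa+o(1))\,D/N.\tag{C4}
$$

**Step 3 (the price of the eigenvalues).** Work in an eigenbasis of $A$, with eigenvalues $\theta_1\ge\dots\ge\theta_N$. Applying (F4) to $f_0=\frac N2\sum_j\theta_j\tilde J_{jj}$ gives $D\ge\frac N4\sum_j\theta_j^2$. The number $k$ of eigenvalues above $1$ therefore satisfies

$$
k\le4D/N=o(N).\tag{C5}
$$

Let $J'$ be the block of $\tilde J$ on the last $N-k$ coordinates. For $\alpha\le k$, let $w_\alpha$ be the restriction of column $\alpha$ to those coordinates. Fix $z>2$. Under $\nu$ we have $\tilde J\prec z\mathbb 1$, so a Schur complement gives

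$$
w_\alpha^\top(z-J')^{-1}w_\alpha\le z-\tilde J_{\alpha\alpha}.
$$

By interlacing, $J'$ lies $\nu$-almost surely in a set $\mathcal E'$ of matrices with norm at most $2+2\epsilon_N$ and spectral distribution within $o(1)$ of $\rho$.

For bounded numbers $l_\alpha\ge0$, apply (F4) to

$$
f=f_0-N\sum_{\alpha\le k}l_\alpha\,w_\alpha^\top(z-J')^{-1}w_\alpha ,
$$

with $f=-\infty$ when $J'\notin\mathcal E'$. Under the GOE, the $w_\alpha$ are independent $\mathcal N(0,\mathbb 1/N)$ vectors, independent of $J'$ and of $f_0$. Integrating them out produces the factors $\det(\mathbb 1+2l_\alpha(z-J')^{-1})^{-1/2}$. We find

$$
\frac DN\ge\sum_j\frac{\theta_j^2}4+\sum_{\alpha\le k}\psi_z(\theta_\alpha,l_\alpha)-o(k),
$$

where

$$
\psi_z(\theta,l)=\frac12\int\ln\Big(1+\frac{2l}{z-x}\Big)d\rho(x)-l(z-\theta).
$$

For $1\le\theta<2$, put $l(\theta)=(\theta-1)^2/(4-2\theta)$. Equation (5) with $y=1/(2-\theta)$ and with $y=1$ gives

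$$
\theta^2/4+\psi_2(\theta,l(\theta))=I(\theta).
$$

Choose $\bar\theta\in(1,2)$ with $\kappa I(\bar\theta)\ge\gamma(1+\tau/2)$, and take $l_\alpha=l(\min(\theta_\alpha,\bar\theta))$. For fixed $l$, the function $\theta^2/4+\psi_z(\theta,l)$ increases in $\theta\ge1$. Also $\psi_z\to\psi_2$ uniformly on bounded sets as $z\downarrow2$. Letting $N\to\infty$ and then $z\downarrow2$, we obtain

$$
\frac DN\ge\sum_jI\big(\min(\theta_j,\bar\theta)\big)-o(k).
$$

By Eq. (C1) and the choice of $\bar\theta$, each $\gamma(\theta_j)$ is at most $\kappa I(\min(\theta_j,\bar\theta))$. Equation (C5) absorbs the error $o(k)$ and gives Eq. (C4). ∎

## Appendix D: The lower bound in Theorem 2

Let $\theta\in[1,2)$ attain $\kappa$. Fix $\epsilon>0$, and set

$$
k=\Big\lfloor\frac{B\ln2}{N(I(\theta)+4\epsilon)}\Big\rfloor .
$$

Then $k\to\infty$ and $k=o(N)$.

**Step 1 (a random code).** There is a continuous function $f$, bounded above and away from zero, such that

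$$
\int f\,d\rho=1,\qquad\int xf\,d\rho\ge\theta-\epsilon,\qquad-\tfrac12\int\ln f\,d\rho\le I(\theta)+\epsilon .
$$

To see this, take $f=(2-\theta)f_1+(\theta-1)f_2$ on $[-2,2]$ and extend it by constants. Here $f_1$ and $f_2$ are probability densities with respect to $\rho$. The first is proportional to $1/(z-x)$ with $z$ just above $2$, and the second is concentrated near $2$. The two inequalities follow from Eq. (5) and $f\ge(2-\theta)f_1$.

Let $\mathsf Q_J$ be the law of an $N\times k$ matrix $U$ with independent $\mathcal N(0,f(J))$ columns, and let $\mathsf Q_0$ be the standard Gaussian law. Write $u_i\in\mathbb R^k$ for the rows of $U/\sqrt N$. There is a sequence $\delta_N\to0$ such that, for every $J$ in the event $\mathcal E$ of Appendix C, the following hold together with $\mathsf Q_J$-probability at least $1/2$:

$$
\Big\|\sum_iu_iu_i^\top-\mathbb 1\Big\|\le\delta_N,\qquad\max_i|u_i|^2\le\delta_N,
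$$

$$
\operatorname{tr}(U^\top JU)\ge kN(\theta-2\epsilon),\qquad\ln\frac{d\mathsf Q_J}{d\mathsf Q_0}(U)\le kN(I(\theta)+2\epsilon).
$$

The first two bounds follow from $k=o(N)$ and the standard net and $\chi^2$ estimates for Gaussian matrices [23]. The last two follow from Chebyshev's inequality, since both quantities have variance $O(kN)$.

Call such a matrix suitable for $J$. The last bound shows that suitable matrices have $\mathsf Q_0$-probability at least $\frac12e^{-kN(I(\theta)+2\epsilon)}$. A list of $\lfloor2^B\rfloor$ independent draws from $\mathsf Q_0$ misses them with probability at most $\exp(-\frac12e^{\epsilon kN})$. Hence some fixed list contains a suitable matrix outside a disorder event of probability $2N^{-4}$. That event contributes $o(1)$ to $\mathbb EG$.

**Step 2 (the state).** To each listed matrix we associate the following distribution $p$. Draw $\zeta\sim\mathcal N(0,\omega\mathbb 1_k)$, where $\omega>0$ is a constant. Put $h_i=u_i\cdot\zeta$, and draw the spins independently with means $\tanh h_i$.

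For suitable $U$, we have $\sum_i|u_i|^2=k+o(k)$ and $\sum_i|u_i|^4=o(k)$. Since $|\tanh h-h|\le|h|^3/3$, it follows that

$$
\tfrac12\mathbb E_p[\sigma^\top J\sigma]\ge\tfrac12k\omega(\theta-2\epsilon)-o(k).\tag{D1}
$$

**Step 3 (its cost).** Spin $j$ carries Fisher information at most $u_ju_j^\top$ about $\zeta$. For a set $\mathcal S$ not containing $i$, we have $\mathbb E[\sigma_i|\sigma_{\mathcal S}]=\mathbb E[\tanh h_i|\sigma_{\mathcal S}]$. By (F5) and the law of total variance,

$$
\mathbb E\big(\mathbb E[\sigma_i|\sigma_{\mathcal S}]\big)^2\le\omega|u_i|^2-u_i^\top\Big(\omega^{-1}\mathbb 1+\sum_{j\in\mathcal S}u_ju_j^\top\Big)^{-1}u_i+O(|u_i|^4).
$$

The fourth moment of this conditional mean is $O(|u_i|^4)$. Both $\ln2-s(\mu)$ and $1-\sqrt{1-\mu^2}$ are at most $\mu^2/2+\mu^4$, so we can insert these bounds into Eq. (1).

For the entropy, take $\mathcal S=\{j<i\}$. By the matrix determinant lemma and $x\ge\ln(1+x)$, the subtracted terms sum to at least $\ln\det(\mathbb 1+\omega\sum_iu_iu_i^\top)$. For the transverse field, take $\mathcal S=\{j\ne i\}$. We obtain

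$$
N\ln2-S(p)\le\frac k2\big[\omega-\ln(1+\omega)\big]+o(k),\qquad N-X(p)\le\frac k2\,\frac{\omega^2}{1+\omega}+o(k).\tag{D2}
$$

**Step 4 (optimization).** Since $F_{\rm MF}=-Nr(0)$ on $\mathcal E$, Eqs. (D1) and (D2) give

$$
G\ge\frac k2\Big[\omega(\theta-2\epsilon)-T\big(\omega-\ln(1+\omega)\big)-\frac{\Gamma\omega^2}{1+\omega}\Big]-o(k).
$$

Choose $1+\omega=(1-\theta/T)^{-1}$ for VCA, and $1+\omega=(1-\theta/\Gamma)^{-1/2}$ for VQA. In both cases the right side equals $k(\gamma(\theta)-\epsilon\omega)-o(k)$. Substituting the value of $k$ and letting $\epsilon\downarrow0$ completes the proof of Theorem 2. ∎

## References

1. D. Sherrington and S. Kirkpatrick, Phys. Rev. Lett. **35**, 1792 (1975).
2. D. Wu, L. Wang and P. Zhang, Phys. Rev. Lett. **122**, 080602 (2019).
3. M. Hibat-Allah, E. M. Inack, R. Wiersema, R. G. Melko and J. Carrasquilla, *Variational neural annealing*, arXiv:2101.10154.
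4. N. Paul, *Bound on entanglement in neural quantum states*, arXiv:2510.11797.
5. Y. Lu, S. Bharadwaj, D. Rathore and D. Luo, *Information-theoretic scaling laws of neural quantum states*, arXiv:2603.23468.
6. E. R. Anschuetz, C.-F. Chen, B. T. Kiani and R. King, *Strongly interacting fermions are non-trivial yet non-glassy*, arXiv:2408.15699.
7. O. Al-Ghattas, D. Gamarnik and B. T. Kiani, *Beyond light cones: State preparation complexity in quantum spin glasses*, arXiv:2610.02166.
8. O. Al-Ghattas and D. Gamarnik, *Circuit complexity lower bounds for quantum spin glasses*, arXiv:2607.14384.
9. V. Jain, F. Koehler and A. Risteski, *Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective*, arXiv:1808.07226.
10. R. Eldan, *Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation*, arXiv:1811.11530.
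11. F. Augeri, *A transportation approach to the mean-field approximation*, arXiv:1903.08021.
12. A. El Alaoui and A. Montanari, *An information-theoretic view of stochastic localization*, arXiv:2109.00709.
13. I. Biazzo, Commun. Phys. **6**, 296 (2023).
14. A. Guionnet and M. Maïda, J. Funct. Anal. **222**, 435 (2005).
15. J. Husson and J. Ko, *Spherical integrals of sublinear rank*, arXiv:2208.03642.
16. A. J. Bray, H. Sompolinsky and C. Yu, J. Phys. C **19**, 6389 (1986).
17. M. Aizenman, J. L. Lebowitz and D. Ruelle, Commun. Math. Phys. **112**, 3 (1987).
18. G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge, 2010).
19. H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).
20. C. Borell, Ark. Mat. **12**, 239 (1974).
21. M. Madiman and P. Tetali, IEEE Trans. Inf. Theory **56**, 2699 (2010).
22. H. L. Van Trees, *Detection, Estimation, and Modulation Theory, Part I* (Wiley, 1968).
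23. R. Vershynin, *High-Dimensional Probability* (Cambridge, 2018).
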